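\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Ncal}{\mathcal N}
\newcommand{\Hcal}{\mathcal H}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\sech}{sech}

\title{Burgers Shocks Can Reverse the Rankings Given by Shared Physics Responses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A shared physics response ranks surrogate predictions by their distance to one Newton-corrected anchor. We determine how far repeated responses can repair this method for the periodic Burgers equation as the viscosity $\nu$ tends to zero. For an explicit family of smooth data that develop shocks, and an anchor from that family, the corrected shocks advance asymptotically by $\nu\log(1/\nu)$ per response. A candidate shock in the interval still to be crossed enters the score with the sign of its loss reversed. Consequently, a five-member library that contains the exact solution needs $(1+o(1))\rho/(\nu\log(1/\nu))$ responses from its mean or medoid, where $\rho$ is the small fixed spacing of its shocks. Damping gains at most a constant factor, as does recombining earlier responses with polynomially bounded weights and amplitudes. We also construct libraries on which a single response fails for every input-independent anchor. Conversely, for uniformly bounded smooth solutions and anchors, $O(1/\nu)$ responses reduce every gap error to $2\nu$ times the total variation of the candidate difference.
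\end{abstract}

\section{Introduction}

Neural surrogates for partial differential equations often disagree, and the solution that would settle the disagreement is expensive to compute. Liang and Liu~\cite{LL} proposed to combine the predictions into an anchor, correct that anchor by one linearized solve, and rank the predictions by their distance to the result. For Burgers and reaction--diffusion libraries this shared response recovered about 99\% of the best choices. It almost always agreed with a control that uses one solve per candidate.

Their Burgers analysis holds at fixed viscosity, and its examples of rank reversal are near ties. They identify shocks as a boundary of the smooth theory and discuss several ways to strengthen the method: other anchors, multiple anchors, damping and repeated Newton steps. How much can these changes achieve when accurate candidates disagree about the position of a shock?

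Earlier work suggests the difficulty. Newton correction of neural operators is locally quadratic~\cite{Cao,Jha}, but linearization at a shock represents a displacement by a concentrated spike~\cite{BM,GU}. Residual losses have their own difficulties with shock position~\cite{PINN}. For the Burgers potential, Newton's method is policy iteration, whose monotone convergence is classical~\cite{Kalaba,PB}. It converges exponentially at fixed diffusion~\cite{KSS}, while on finite grids the iteration count can grow with the number of grid points~\cite{SR,BMZ}. To our knowledge, these works do not determine how fast the continuum iteration moves a viscous shock, or which ranking its iterates induce.

We determine both for an explicit family of data. The main result, Theorem~\ref{thm:speed}, gives the limiting scores as a function of the number of responses. The reversed gaps are as large as the candidate losses themselves, and the number of responses that removes them has an exact leading constant. Theorem~\ref{thm:accel} extends the lower bound, up to a constant factor, to damped and accelerated schemes. Theorem~\ref{thm:anchor} treats one response from an arbitrary input-independent anchor. Finally, Theorem~\ref{thm:upper} shows that no uniformly bounded problem is slower than our examples by more than a logarithmic factor. The same analysis gives a global Burgers decision certificate that needs no additional solve.

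\section{Results}

Let $u$ solve $u_t+uu_x-\nu u_{xx}=f$, $u(0)=u_0$, on a circle for $0\le t\le T$. All data, candidates and anchors are smooth. The corrected state $s=\Ncal(w)$ that~\cite{LL} associates with an anchor $w$ solves
\begin{equation}\label{eq:newton}
 s_t+\bigl(ws-\tfrac12w^2\bigr)_x-\nu s_{xx}=f,\qquad s(0)=u_0 .
\end{equation}
Candidate $v_i$ has output $y_i=v_i(T)$ and score $\norm{q-y_i}^2$, where $q=s(T)$ is the proxy and the norm is that of $L^2$. The truth is $y_*=u(T)$. The gap $G_{ij}(z)=\norm{z-y_j}^2-\norm{z-y_i}^2$ is positive when $z$ favours candidate $i$, and
\begin{equation}\label{eq:gap}
 G_{ij}(z)-G_{ij}(z')=2\langle z-z',y_i-y_j\rangle .
\end{equation}
Constant rescalings of $x,t,u$ and $\nu$ that preserve the equation commute with $\Ncal$, so we may choose the period and $T$ freely. We write $D_w=\partial_t+w\partial_x-\nu\partial_x^2$.

\subsection{The response error is the slope of a nonnegative potential}

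Let $\Psi_w$ be the periodic solution of $D_w\Psi_w=\frac12(w-u)^2$, $\Psi_w(0)=0$. Call a periodic function $P$ a \emph{majorant} if $P(0)\ge0$ and
\[
 \Hcal(P):=P_t+uP_x+\tfrac12P_x^2-\nu P_{xx}\ge0 .
\]
The last part of the following statement is the classical monotonicity of quasilinearization~\cite{Kalaba}.

\begin{proposition}[Error potential and global certificate]\label{prop:potential}
For $s=\Ncal(w)$ we have $s-u=\partial_x\Psi_w$ and
\begin{gather}
 0\le\Psi_w\le E_w:=\tfrac12\min\Bigl\{\int_0^T\norm{w-u}_\infty^2dt,\ \int_0^T\norm{s-w}_\infty^2dt\Bigr\},\label{eq:Ew}\\
 |G_{ij}(q)-G_{ij}(y_*)|\le\TV(y_i-y_j)\max_x\Psi_w(x,T).\label{eq:cert}
\end{gather}
The function $\Psi_w$ is a majorant. If $w=u+P_x$ for a majorant $P$, then $\Psi_w\le P$, and $(1-\alpha)P+\alpha\Psi_w$ is a majorant for $0\le\alpha\le1$.
\end{proposition}

\begin{proof}
Both $s-u$ and $\partial_x\Psi_w$ solve $e_t+(we-\frac12(w-u)^2)_x=\nu e_{xx}$ with zero initial value, so they agree. Substituting $w-u=\partial_x\Psi_w-(s-w)$ in the equation for $\Psi_w$ gives
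\[
 \Hcal(\Psi_w)=D_{(u+s)/2}\Psi_w=\tfrac12(s-w)^2 .
\]
The maximum principle for the two equations of $\Psi_w$ proves \eqref{eq:Ew}. By \eqref{eq:gap}, the gap error equals $-2\int(\Psi_w(T)-c)\,\partial_x(y_i-y_j)$ for any constant $c$. Taking $c=\frac12\max\Psi_w(T)$ proves \eqref{eq:cert}.

If $w=u+P_x$, then $\Delta=P-\Psi_w$ satisfies $D_w\Delta=\Hcal(P)\ge0$, so $\Delta\ge0$. Finally, $\Hcal(P-\alpha\Delta)=(1-\alpha)\Hcal(P)+\frac12\alpha^2\Delta_x^2\ge0$.
\end{proof}

The second integral in \eqref{eq:Ew} is computable. Thus \eqref{eq:cert} certifies decisions without the inverse-norm bound and smallness condition of the Burgers enclosure in~\cite{LL}.

\subsection{No input-independent anchor serves every shock input}

Take $f=0$, $T=8$ and a circle of length $48n$. Fix a smooth, odd, $48$-periodic function $g$ with $-1\le g\le0$ on $[0,24]$, $g=0$ on $[0,\frac12]$ and $g=-1$ on $[1,20]$. Fix an even smooth bump $0\le\chi\le2$ of unit mass supported in $[-\frac12,\frac12]$. For $\sigma\in\Sigma=[-10^{-3},10^{-3}]^n$, let $v^\sigma$ be the exact solution with initial value
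\[
 u_0^\sigma=g+\sum_{e=1}^n2\sigma_e\,\chi(\cdot-48e),
\]
and put $y^\sigma=v^\sigma(8)$. These data do not depend on $\nu$, and $|v^\sigma|\le1$. In cell $e$ we measure $x$ from the centre $48e$. All limits are taken as $\nu\to0$ with the other parameters fixed. The following lemma, proved in Methods, says that cell $e$ develops a shock at $\sigma_e$.

\begin{lemma}[Shock family]\label{lem:family}
In cell $e$, on $\Omega=\{0\le t\le8,\ |x|+t/4\ge\frac32,\ |x|+2t\le19\}$,
\begin{equation}\label{eq:tanh}
 v^\sigma=-\tanh\frac{x-\sigma_e}{2\nu}+O(e^{-1/(32\nu)}).
\end{equation}
At $t=8$ the error is exponentially small in $C^1[-1,1]$. At distance at least $1$ from all cell centres, $y^\sigma-y^{\sigma'}$ is exponentially small in $C^1$. In particular, $\norm{y^\sigma-y^{\sigma'}}^2\to4\sum_e|\sigma_e-\sigma'_e|$.
\end{lemma}

A \emph{line library} has $n=2$ and members $v_j=v^{(\mu_j,-\mu_j)}$ with $\mu_1<\dots<\mu_N$. Its $j$th input is the initial value of $v_j$, on which $v_j$ is exact. Say that an anchor \emph{can certify} input $j$ if the resulting proxy $q_j$ satisfies
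\[
 G_{ji}(q_j)>|G_{ji}(q_j)-G_{ji}(y_j)|\qquad\text{for all }i\ne j .
\]
This condition is necessary for any strict top-1 certificate that compares proxy gaps with symmetric error bounds, such as the one in~\cite[Theorem 2]{LL}.

\begin{theorem}[Limits of one response from an arbitrary anchor]\label{thm:anchor}
The following hold for all sufficiently small $\nu$, simultaneously for all anchors that do not depend on the input.

(a) For a fixed line library, each anchor can certify at most three of the $N$ inputs.

(b) For $n\ge3$ there are two candidates and $2n$ inputs such that, under a fixed tie rule, the selected loss on some input is at least $3-4/n-o(1)$ times the best loss.
\end{theorem}

\begin{proof}
(a) By \eqref{eq:newton}, $q_j-q_i=(\mu_j-\mu_i)\pi$, where $\pi$ is the terminal value of $p_t+(wp)_x=\nu p_{xx}$ with initial value $2\chi(\cdot-48)-2\chi(\cdot-96)$. This equation preserves positivity and mass, so $\norm\pi_1\le4$. For small $\nu$, Lemma~\ref{lem:family} gives $\norm{y_i-y_j}^2\ge7|\mu_i-\mu_j|$. A certifiable input $j$ has $G_{ji}(q_j)>\frac12\norm{y_i-y_j}^2$. For two certifiable inputs $i<j$, Eq.~\eqref{eq:gap} therefore gives
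\[
 2(\mu_j-\mu_i)\langle\pi,y_j-y_i\rangle=G_{ji}(q_j)+G_{ij}(q_i)>7(\mu_j-\mu_i).
\]
Four such inputs would make $\langle\pi,y_j\rangle$ vary by more than $21/2$. But $|\langle\pi,y_j\rangle|\le4$.

(b) Take a small $h>0$ and the candidates with parameters $0$ and $h\mathbf1$. The first $n$ inputs have parameters $\frac{nh}2\mathbf e_e$, where $\mathbf e_e$ is a coordinate vector. The other $n$ have parameters $h\mathbf1-\frac{nh}2\mathbf e_e$. The first candidate is better on the first group and the second on the second. In both groups the limiting loss ratio is $(\frac{3n}2-2)/\frac n2=3-4/n$. The proxy gap is affine in the initial value, and the two groups have the same average initial value. It therefore cannot select the first candidate throughout one group and the second throughout the other.
\end{proof}

Certifying all inputs of a line library in this way takes at least $N/3$ anchors. The $N$ candidates themselves suffice, because an exact anchor has $E_w=0$. The factor three in (b) parallels that of $L^1$ density selection~\cite{DL,MS}, since squared $L^2$ loss becomes an $\ell^1$ distance between shock positions.

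\subsection{Repeated responses move a shock at a logarithmic speed}

Now take $u=v^\sigma$ and start from another member $s_0=v^a$ of the family. Set $s_{k+1}=\Ncal(s_k)$, $q_k=s_k(8)$ and $\Psi_{k+1}=\Psi_{s_k}$.

\begin{theorem}[Limiting scores after $k$ responses]\label{thm:speed}
Let $a,b,\sigma\in\Sigma$ with $a_e\ne\sigma_e$ for all $e$. Let $k=k(\nu)\ge1$ satisfy $k\nu\log(1/\nu)\to\kappa\in[0,\infty]$, and assume $|b_e-a_e|\ne\kappa$ for all $e$. Then
\[
 \norm{q_k-y^b}^2-\norm{q_k-y^\sigma}^2\longrightarrow4\sum_e\varepsilon_e|b_e-\sigma_e|,
\]
where $\varepsilon_e=-1$ if $b_e$ lies between $a_e$ and $\sigma_e$ and $|b_e-a_e|>\kappa$, and $\varepsilon_e=1$ otherwise.
\end{theorem}

\begin{proof}
Proposition~\ref{prop:potential} gives $0\le\Psi_{k+1}\le\Psi_k\le16$. Consider a cell with $a_e<\sigma_e$; the reflection $(x,u)\mapsto(-x,-u)$ handles the other cells. In Methods we prove that, on $|x|\le1$,
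\begin{equation}\label{eq:profile}
 \Psi_k(x,8)\le2(\sigma_e-x)_++o(1),\qquad
 \Psi_k(x,8)\to2(\sigma_e-x)_+\mathbf1_{\{x>a_e+\kappa\}}.
\end{equation}
The bound is uniform, and the limit is uniform away from $x=a_e+\kappa$. The score difference equals
\[
 \norm{y^b-y^\sigma}^2+2\int\Psi_k(x,8)\,\partial_x(y^b-y^\sigma)\,dx .
\]
By Lemma~\ref{lem:family}, only the windows $|x|\le1$ contribute to the integral. There $\partial_xy^b$ and $\partial_xy^\sigma$ concentrate with mass $-2$ at $b_e$ and $\sigma_e$. By \eqref{eq:profile}, the second term receives $-8|b_e-\sigma_e|$ from a cell with $\varepsilon_e=-1$ and zero from any other cell. The first term tends to $4\sum_e|b_e-\sigma_e|$.
\end{proof}

For example, anchor a line library at any fixed member and use $o(1/(\nu\log(1/\nu)))$ responses. For small $\nu$ the exact candidate then loses to every member lying strictly between it and the anchor. It is selected on at most three of the $N$ inputs. The next example covers both anchor rules of~\cite{LL}.

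\begin{corollary}[Sharp response count for the mean and the medoid]\label{cor:five}
Fix $0<\rho\le5\cdot10^{-4}$, let $v_j=v^{(j\rho,-j\rho)}$ and let $u=v_2$. Anchor the library
\[
 \{v_0,\ v_1,\ v_2,\ 2v_0-v_1,\ 2v_0-v_2\}
\]
at its mean or its medoid. For every $\epsilon>0$ and all sufficiently small $\nu$, the exact solution is not selected when $1\le k\le(1-\epsilon)\rho/(\nu\log(1/\nu))$. It is selected when $k\ge(1+\epsilon)\rho/(\nu\log(1/\nu))$.
\end{corollary}

\begin{proof}
The library is symmetric about $v_0$. Hence $v_0$ is its mean and, by the triangle inequality, its unique medoid. By passing to subsequences, it suffices to treat a fixed limit $\kappa$. If $\kappa<\rho$, the score of $v_1$ minus that of $v_2$ tends to $-8\rho$. If $\kappa>\rho$, Theorem~\ref{thm:speed} gives $\langle q_k-y_2,y_j-y_2\rangle\to0$ for $j=0,1$. These two directions span all candidate differences, so every gap error tends to zero. The four inexact candidates have limiting losses at least $8\rho$.
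\end{proof}

\subsection{Damping and acceleration gain at most a constant factor}

Fix $A\ge1$. Give $v^a$ depth $0$. Give $\Ncal(w)$ depth at most $k+1$ if $w=\sum_jc_js_j$ is a smooth finite combination of fields of depth at most $k$, with
\[
 \sum_jc_j=1,\qquad\sum_j|c_j|\le\nu^{-A},\qquad\norm w_\infty\le\nu^{-A}.
\]
The coefficients may depend on $x$, on $t$ and even on the truth. Within these bounds, the definition covers over-relaxation, Anderson mixing, smooth pointwise limiting and any number of parallel solves. A \emph{depth-$k$ proxy} is the terminal value of a combination of fields of depth at most $k$ whose coefficients are constants satisfying the first two conditions.

\begin{theorem}[Lower bound for recombined responses]\label{thm:accel}
Let $a,b,b',\sigma\in\Sigma$, $u=v^\sigma$ and $\eta>0$. Suppose that in each cell $b_e$ and $b'_e$ lie on the same side of $a_e$, at distance greater than $\eta$. If $k\le\eta/(72A\nu\log(1/\nu))$, then, uniformly over depth-$k$ proxies $q$,
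\[
 \norm{q-y^b}^2-\norm{q-y^{b'}}^2=\norm{y^a-y^b}^2-\norm{y^a-y^{b'}}^2+o(1).
\]
If $\sum_ea_e=\sum_e\sigma_e$, the same holds with $A=1$ after $k$ Newton steps with arbitrary damping factors in $[0,1]$, without any amplitude assumption.
\end{theorem}

\begin{proof}
Every anchor used has $\Psi_w\le16\nu^{-2A}$ by \eqref{eq:Ew}. In the damped case, solve $D_{(u+v^a)/2}P=0$ starting from a nonnegative periodic primitive of $u_0^a-u_0^\sigma$. Then $v^a=u+P_x$, $\Hcal(P)=0$, and $P$ is bounded independently of $\nu$. Proposition~\ref{prop:potential} gives $\Psi_w\le P$ for every damped iterate $w$, so the same bound holds for small $\nu$.

By reflection, consider a cell with $b_e,b'_e>a_e+\eta$. We apply Lemma~\ref{lem:stable} of Methods with $\bar w=-1$, $\bar W=2\sigma_e-x-t/2$, $B=\nu^{-2A-1}$ and multiples of the weight
\[
 \beta=(1+t)e^{-1/(40\nu)}+e^{(x+2t-19)/(4\nu)}+e^{(3/2-t/4-x)/(4\nu)}+2e^{(a_e-x)/(4\nu)} .
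\]
Each summand satisfies \eqref{eq:weight} for small $\nu$. The set $\{\beta\le1\}$ lies in $\Omega$. On this set $|v^a+1|\le\beta$ by \eqref{eq:tanh}, and the initial potential equals $\bar W$. One combination followed by one response multiplies the weight by at most $\nu^{-A}C_0B^2/\nu\le\nu^{-9A}$. By induction, every field $s$ of depth at most $k$ satisfies $|s+1|\le\nu^{-9Ak}\beta$ wherever the right side is at most $1$.

At $t=8$ on $J_e=[a_e+\eta,1]$ we have $\beta\le13e^{-\eta/(4\nu)}$, because $\eta<2\cdot10^{-3}$. Also $\nu^{-9Ak}\le e^{\eta/(8\nu)}$. Hence $q-y^a\to0$ uniformly on $J_e$. Outside these intervals, $y^b-y^{b'}$ is exponentially small in $C^1$. Moreover, $q-y^a$ is a polynomially bounded function plus the derivative of a polynomially bounded potential. Integration by parts gives $\langle q-y^a,y^b-y^{b'}\rangle\to0$, and \eqref{eq:gap} completes the proof.
\end{proof}

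These schemes thus order the two candidates by their distance to the original anchor. Taking $\eta=\rho/2$ shows that, on the library of Corollary~\ref{cor:five}, undamped Newton iteration is optimal among them up to a factor depending only on $A$.

\subsection{Order $1/\nu$ responses suffice for bounded problems}

We return to arbitrary smooth data, forcing and anchor $s_0=w$, with $s_k$, $q_k$ and $\Psi_k$ as before.

\begin{theorem}[Global response bound]\label{thm:upper}
Let $M_k=\max_{x,t}\Psi_k/(2\nu)$. For every $k\ge1$,
\[
 M_{k+1}\le M_k-1+e^{-M_k}.
\]
Consequently, if $m\ge0$ is an integer and $k\ge1+\lceil E_w/(2\nu)\rceil+m$, then
\[
 |G_{ij}(q_k)-G_{ij}(y_*)|\le4\nu\,2^{-2^m}\TV(y_i-y_j).
\]
\end{theorem}

\begin{proof}
Put $\phi_k=\Psi_k/(2\nu)$ and $D=D_{s_k}$. Since $\Psi_k$ is a majorant and $s_k=u+\partial_x\Psi_k$,
\[
 D\phi_k\ge\nu(\partial_x\phi_k)^2=D\phi_{k+1}.
\]
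The function $h(r)=r-e^{r-M_k}+e^{-M_k}$ has $h(0)=0$, $h'\ge0$ on $[0,M_k]$ and $h'-h''=1$. Therefore $Dh(\phi_k)=h'D\phi_k-\nu h''(\partial_x\phi_k)^2\ge D\phi_{k+1}$. Comparison gives $\phi_{k+1}\le h(\phi_k)\le h(M_k)$, which is the recursion.

The map $F(M)=M-1+e^{-M}$ is increasing, and $F(j+1+e^{-j-1})\le j+e^{-j}$ for $j\ge0$. Hence $\lceil M_1\rceil$ steps bring $M_k$ down to at most $1$. After that, use $F(M)\le M^2/2$ and \eqref{eq:cert}.
\end{proof}

\section{Discussion}

Ranking depends only on the proxy error along candidate differences. In the shock libraries above, those differences are concentrated where the response is wrong. A response carries the missing mass to the anchor's shock, but the flow beyond that shock points back towards it. The correction penetrates only a logarithmic number of viscous widths. This happens however small the fixed shock displacements are.

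The lower bounds concern selection by distance to a corrected anchor in the continuum problem. They do not apply to every selector. The candidate-specific control of~\cite{LL}, for instance, identifies an exact candidate by its zero correction, so the two methods need not agree near shocks. Theorem~\ref{thm:accel} also excludes restarts from another candidate and steps that translate a shock explicitly. Our results are asymptotic and do not conflict with the fixed-viscosity experiments in~\cite{LL}.

The response count is sharp for the library of Corollary~\ref{cor:five}. For the worst case over uniformly bounded problems, with fixed margins and bounded total variation, a factor $\log(1/\nu)$ remains between that count and Theorem~\ref{thm:upper}. We have not closed this gap.

\section{Methods}

Throughout this section we work in one cell and write $\sigma,a$ for $\sigma_e,a_e$. Let $U$ be the potential of $u=v^\sigma$ on the line, defined by $U_x=u$, $U_t+\frac12u^2=\nu u_x$ and $U(-1,0)=-1$. It is bounded on $[-20,20]\times[0,8]$, uniformly in $\nu$, because $|U_x|\le1$ and its average over a period changes at rate at most $\frac12$. The \emph{response potential} $W=U+\Psi_w$ satisfies
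\begin{equation}\label{eq:W}
 D_wW=\tfrac12w^2,\qquad W(0)=U(0),\qquad W_x=\Ncal(w).
\end{equation}

\subsection*{Shock asymptotics}

\begin{proof}[Proof of Lemma~\ref{lem:family}]
By Hopf's formula~\cite{Hopf}, $\theta=e^{-U/(2\nu)}$ and $u\theta=-2\nu\theta_x$ are the heat evolutions of their initial values. The initial potential satisfies
\[
 U_0(y)\ge y\ \ (y\le-1),\qquad U_0(y)\ge-\tfrac98\ \ (|y|\le1),\qquad U_0(y)\ge2\sigma-y\ \ (y\ge1),
\]
with equality for $1\le|y|\le20$. Consider the heat solutions $\theta_L=e^{-(x-t/2)/(2\nu)}$ and $\theta_R=e^{-(2\sigma-x-t/2)/(2\nu)}$. We compare $\theta$ with $\theta_L+\theta_R$, and $u\theta$ with $\theta_L-\theta_R$.

On $|y|\le20$ both initial differences are at most $3e^{9/(16\nu)}$, whereas $\theta_L+\theta_R\ge e^{11/(16\nu)}$ on $\Omega$. On $|y|>20$ they are at most $2(\theta_L+\theta_R)$. The heat kernel weighted by $\theta_L$ or $\theta_R$ is a Gaussian with centre $x\mp t\in[-19,19]$ and variance at most $16\nu$. It gives $|y|>20$ relative mass at most $2e^{-1/(32\nu)}$. This proves \eqref{eq:tanh}, and also
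\begin{equation}\label{eq:U}
 U=-2\nu\log(\theta_L+\theta_R)+o(1)\quad\text{on }\Omega .
\end{equation}

Next, $y^\sigma(x)$ is the average of $u_0^\sigma$ under the weight $e^{-F/(2\nu)}$, where $F(y)=U_0(y)+(x-y)^2/16$. Minimizers of $F$ satisfy $|x-y|\le8$. For $1\le x\le9$, the value $F(x+8)=2\sigma-x-4$ is smaller than the lower bounds $x-4$ on $y\le-1$ and $-\frac98$ on $|y|\le1$. Together with the reflected argument near $x=48$, this shows that for $x\in[1,47]$ every minimizer lies in $(1,47)$. By compactness and the quadratic growth of $F$, restricting the average to $(1,47)$ changes it by an exponentially small amount. The restricted average does not depend on the parameter vector.

Finally, $|\partial_x^j\theta|\le C\nu^{-j}\theta$ for $j\le3$ holds initially and is preserved. Thus $\partial_x^2y^\sigma=O(\nu^{-2})$, and interpolation gives the $C^1$ estimates.
\end{proof}

\subsection*{Weighted stability of one response}

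We use a standard consequence of the local $W^{2,1}_p$ estimate and the parabolic Sobolev embedding~\cite[Chapters II and IV]{LSU}. Suppose that a smooth $Z$ solves $Z_\tau+bZ_\xi-Z_{\xi\xi}=h$, with $|b|\le2$, on $[-1,1]\times[(\tau_0-1)_+,\tau_0]$. Then, for an absolute constant $C$,
\begin{equation}\label{eq:gradient}
 |Z_\xi(0,\tau_0)|\le C\bigl(\sup|Z|+\sup|h|+\mathbf1_{\{\tau_0\le1\}}\norm{Z(\cdot,0)}_{C^2}\bigr).
\end{equation}

\begin{lemma}[Weighted stability]\label{lem:stable}
Let $\nu\le1\le B$, and suppose $D_wW=\frac12w^2$ and $D_{\bar w}\bar W=\frac12\bar w^2$ on $\mathbb R\times[0,8]$. Let $\beta>0$ be smooth, with $|\beta_x|,|\beta_t|\le\beta/\nu$ and $\{\beta\le1\}$ compact. On this set assume that
\begin{equation}\label{eq:weight}
 D_{\bar w}\beta\ge\beta/10+|\beta_x|/8,
\end{equation}
that $|w-\bar w|\le\beta$, that $|W|,|\bar W|,|\bar w|,|\bar W_x|\le B$, and that $|\partial_x^j(W-\bar W)|\le\beta$ at $t=0$ for $j\le2$. Then, with an absolute constant $C_0$ and $\beta'=C_0B^2\beta/\nu$,
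\[
 |W-\bar W|+|W_x-\bar W_x|\le\beta'\quad\text{on }\{\beta'\le1\}.
\]
\end{lemma}

\begin{proof}
Put $Z=W-\bar W$. On $\{\beta\le\frac18\}$ we have $D_w\beta\ge\beta/10$ and
\[
 |D_wZ|=|w-\bar w|\,\bigl|\tfrac12(w+\bar w)-\bar W_x\bigr|\le3B\beta .
\]
Also $|Z|\le16B\beta$ at the points of this set where $\beta=\frac18$ or $t=0$. The maximum principle gives $|Z|\le31B\beta$ on $\{\beta\le\frac18\}$. At a point with $\beta\le e^{-2}/8$, rescale space by $\nu/B$ and time by $\nu/B^2$. On the resulting unit cylinder, $\beta$ stays within a factor $e^2$ of its value at that point, and the drift is at most $2$. Estimate \eqref{eq:gradient} gives $|Z_x|\le CB^2\beta/\nu$. Choose $C_0$ large enough.
\end{proof}

\subsection*{The steady iteration}

Let $\ell$ be large and $V_*=-2\log(e^{\ell-\xi/2}+e^{\xi/2})$, the potential of a steady shock at $\xi=\ell$. Start from $V_0=-2\log(2\cosh(\xi/2))$, write $p_k=V_k'$, and define
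\begin{equation}\label{eq:steady}
 p_kV_{k+1}'-V_{k+1}''=\tfrac12(p_k^2+1),\qquad P_{k+1}:=V_{k+1}-V_*\to0\ \text{ at }\pm\infty .
\end{equation}
Put $N_-(\xi)=\int_{-\infty}^\xi e^{V_k}$ and $N_+(\xi)=\int_\xi^\infty e^{V_k}$. The unique solution of $p_k\psi'-\psi''=r$ that vanishes at infinity is
\begin{equation}\label{eq:green}
 \psi(\xi)=\frac{N_+(\xi)\int_{-\infty}^\xi N_-e^{-V_k}r+N_-(\xi)\int_\xi^\infty N_+e^{-V_k}r}{N_-(\xi)+N_+(\xi)} .
\end{equation}
The source for $P_{k+1}$ is $\frac12(p_k-V_*')^2$. By induction, each $P_{k+1}$ exists, is nonnegative, and decays exponentially together with its derivative. Explicitly, $V_1=V_0-\ell(1+p_0)$, so $P_1\le C\ell e^{-\operatorname{dist}(\xi,[0,\ell])}$. Constants in this subsection are absolute.

Equation \eqref{eq:steady} gives, for $k\ge1$,
\[
 r_k:=\tfrac12(p_k^2-1)-p_k'=\tfrac12(p_k-p_{k-1})^2\ge0 .
\]
Thus $p_k$ has exactly one zero $\xi_k$, and $\xi_0=0$. Comparison with the equation $p'=\frac12(p^2-1)$ gives
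\begin{equation}\label{eq:sign}
 p_k\ge-\tanh\tfrac{\xi-\xi_k}2\ \ (\xi\le\xi_k),\qquad p_k\le-\tanh\tfrac{\xi-\xi_k}2\ \ (\xi\ge\xi_k).
\end{equation}

\begin{lemma}[Steady front speed]\label{lem:steady}
For large $\ell$ there is a first index $K$ with $\xi_K>\ell-\ell/\log\ell$. For $1\le k\le K$:

(i) $-1\le p_k\le C\ell$ and $\xi_k-\xi_{k-1}=\log\ell+O(\log\log\ell)$;

(ii) $0\le P_k\le\min\{P_1,\,2(\ell-\xi)_++2\}$, and $P_k=2(\ell-\xi)_++O(1)$ for $\xi\ge\xi_k$;

(iii) $P_k=O(\log\ell)$ for $\xi\le\xi_k-\log^4\ell$.
\end{lemma}

\begin{proof}
For $k\ge1$, the gain $\psi_k=V_k-V_{k+1}$ is given by \eqref{eq:green} with source $r_k$. Hence $V_{k+1}\le V_k\le V_1\le-\xi$. Integrating \eqref{eq:sign} gives
\begin{equation}\label{eq:exp}
 \tfrac14e^{-\xi}\le e^{V_k(\xi)}\le e^{-\xi}\ \ (\xi\ge\xi_k),\qquad
 e^{V_k(\xi)-V_k(y)}\le4e^{\xi-y}\ \ (\xi\le y\le\xi_k).
\end{equation}
These facts prove (ii). They also give $N_+/(N_-+N_+)\ge1/17$ on $(-\infty,\xi_k]$.

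\emph{A lower bound for the gain.} Suppose $p_k\le H$ with $H\ge4$. For $y\le\xi_k$ define
\[
 \alpha_k(y)=V_k(y)-(y-2\ell)=\int_{-\infty}^y(p_k-1).
\]
We claim that
\begin{equation}\label{eq:gain}
 \alpha_k(y)\le C\,(1+\psi_k(y))\log H .
\end{equation}
Drop the index $k$ and take all integrals over $(-\infty,y]$, where $p\ge0$. Put $\gamma=N_-e^{-V}$ and $\Gamma=\int\gamma r$. Then $\gamma'=1-p\gamma$, $\gamma(-\infty)=1$ and $1/H\le\gamma\le4$. Formula \eqref{eq:green} gives $\Gamma\le17\psi(y)$. With $z=\gamma(p+1)$ and $h=(p+1)(1-z/2)$, differentiation gives
\[
 z'=h-\gamma r,\qquad(\log\gamma)'=\frac hz-\frac{p-1}2 .
\]
Since $z(-\infty)=2$, the first equation implies $z\le2$. Hence $h\ge0$, $\int h\le\Gamma$ and $\TV(z)\le2\Gamma$. The second equation gives $\alpha(y)/2\le\log H+\int h/z$.

The set $\{z\ge\frac12\}$ contributes at most $2\Gamma$ to the last integral. On $\{z<\frac12\}$ we have $h/z\le1/\gamma\le2(\log\gamma)'$, and on $\{z<1\}$ we have $(\log\gamma)'\ge0$. With $\varphi(z)=\min\{1,(2-2z)_+\}$, integration by parts yields
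\[
 \int_{\{z<1/2\}}\frac hz\le2\int\varphi(z)(\log\gamma)'\le2\bigl(1+2\TV(z)\bigr)\log H\le2(1+4\Gamma)\log H .
\]
This proves \eqref{eq:gain}.

\emph{Proof of (i).} For $k=1$ we have $p_1=-\tanh(\xi/2)+\frac\ell2\sech^2(\xi/2)$ and $\sinh\xi_1=\ell$. Assume (i) up to $k$, with $\xi_k\le\ell-\ell/\log\ell$. By \eqref{eq:exp}, $\alpha_k(\xi_k)\ge2(\ell-\xi_k)-2$. Then \eqref{eq:gain} and $\psi_k\le P_k$ give
\[
 c\ell/\log^2\ell\le\psi_k(\xi_k)\le2\ell+2 .
\]
The function $\zeta=p_{k+1}+1$ solves $\zeta'=p_k\zeta-\frac12(p_k+1)^2$. For $\xi\ge\xi_k$ we have $0\le p_k+1\le2e^{\xi_k-\xi}$. By \eqref{eq:exp},
\[
 \zeta(\xi)=e^{V_k(\xi)-V_k(\xi_k)}\bigl(m+O(1)\bigr),\qquad m=\zeta(\xi_k).
\]
Since $\int_{\xi_k}^\infty\zeta=-\xi_k-V_{k+1}(\xi_k)=\psi_k(\xi_k)+O(1)$, we obtain $m\asymp\psi_k(\xi_k)$ and $\zeta\asymp me^{\xi_k-\xi}$ on $[\xi_k,\infty)$. Therefore $p_{k+1}\ge-1$ and
\[
 \xi_{k+1}-\xi_k=\log m+O(1)=\log\ell+O(\log\log\ell).
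\]
To the right of $\xi_k$ we also have $p_{k+1}\le m$. For $y\le\xi_k$, Eqs.~\eqref{eq:steady} and \eqref{eq:exp} give
\[
 p_{k+1}(y)\le m+\int_y^{\xi_k}e^{V_k(y)-V_k(\xi)}\,\frac{p_k^2+1}2\,d\xi\le m+\tfrac12\sup p_k+2 .
\]
The bound $m=O(\ell)$ does not depend on the constant in (i), so the induction closes.

\emph{Proof of (iii).} For $y\le\xi_k$, Eq.~\eqref{eq:gain} gives
\[
 \alpha_{k+1}(y)=\alpha_k(y)-\psi_k(y)\le(1-c/\log\ell)\,\alpha_k(y)+1 .
\]
Also $\alpha_k\le P_1\le C\ell$, and $P_k=\alpha_k+O(1)$ on $(-\infty,\ell]$. With $j=\lceil C\log^2\ell\rceil$, it follows that $P_k(y)=O(\log\ell)$ whenever $k>j$ and $y\le\xi_{k-j}$. By (i), this covers $y\le\xi_k-\log^4\ell$. If $k\le j$, such a point satisfies $y\le-\log\ell$, and $P_k(y)\le P_1(y)=O(1)$.
\end{proof}

\subsection*{Transfer to the time-dependent responses}

It remains to prove \eqref{eq:profile}. Set $\ell=(\sigma-a)/\nu$ and $\xi=(x-a)/\nu$, and define
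\[
 \bar s_k=p_k(\xi),\qquad\bar W_k=\nu V_k(\xi)+2\sigma-a-t/2,\qquad W_k=U+\Psi_k .
\]
Then $D_{\bar s_k}\bar W_{k+1}=\frac12\bar s_k^2$. We compare this with \eqref{eq:W} using the weights
\[
 \beta_k=\nu^{-7k}\Bigl[(1+t)e^{-1/(40\nu)}+\sum_\pm e^{(\pm x+2t-19)/(4\nu)}+e^{(13/8-t/4)/(2\nu)}\sech\frac{\xi-\xi_k}2\Bigr].
\]
Each set $\{\beta_k\le1\}$ lies in $\Omega$. We check the hypotheses of Lemma~\ref{lem:stable} for $k<K$ with $B=\nu^{-2}$. The size bounds follow from $\Psi_k\le16$ and Lemma~\ref{lem:steady}.

For $1\le k\le K$ and $|x|\ge\frac12$, the bound $0\le P_k\le P_1$ gives
\[
 \bar W_k=\min\{x,2\sigma-x\}-t/2+O(e^{-1/(3\nu)}).
\]
By \eqref{eq:steady} and Lemma~\ref{lem:steady}(i), the first three $x$-derivatives of $\bar W_k$ are bounded by a fixed power of $1/\nu$. Interpolation makes the error smaller than $e^{-1/(40\nu)}$ in $C^2$. This verifies the hypothesis at $t=0$, and shows that $|\bar s_k|\le\frac32$ for $|x|\ge1$.

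For \eqref{eq:weight}, write $\vartheta=\tanh((\xi-\xi_k)/2)$. By \eqref{eq:sign}, $D_{\bar s_k}$ multiplies the last summand in the bracket by at least
\[
 \frac1\nu\Bigl(-\frac18+\frac{\vartheta^2}2-\frac{2\vartheta^2-1}4\Bigr)=\frac1{8\nu},
\]
so this summand satisfies \eqref{eq:weight}. The two middle summands satisfy it on $|x|\ge1$, where $|\bar s_k|\le\frac32$. On $|x|\le1$ they violate it by at most $O(\nu^{-3}e^{-1/(2\nu)})$. The first summand satisfies it with slack at least $e^{-1/(40\nu)}/10$, which absorbs this error.

By \eqref{eq:tanh}, $|s_0-\bar s_0|\le\beta_0$ on $\{\beta_0\le1\}$. Lemma~\ref{lem:steady}(i) gives $e^{(\xi_{k+1}-\xi_k)/2}\le1/\nu$, so $C_0B^2\beta_k/\nu\le\beta_{k+1}$ for small $\nu$. Induction with Lemma~\ref{lem:stable} now yields
\[
 |W_k-\bar W_k|+|s_k-\bar s_k|\le\beta_k\quad\text{on }\{\beta_k\le1\},\qquad1\le k\le K .
\]
Since $\log\ell\sim\log(1/\nu)$, Lemma~\ref{lem:steady}(i) gives $K\nu\log(1/\nu)\to\sigma-a\le1/500$. As $7/500<1/40$, we have $\beta_k\to0$ at $t=8$, uniformly for $|x|\le1$ and $k\le K$. Together with \eqref{eq:U}, this gives
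\[
 \Psi_k(x,8)=\nu P_k\Bigl(\frac{x-a}\nu\Bigr)+o(1)\qquad(|x|\le1,\ 1\le k\le K).
\]

If $k\le K$, then $\nu\xi_k\to\kappa$, and \eqref{eq:profile} follows from Lemma~\ref{lem:steady}(ii) and (iii). If $k>K$ along a subsequence, then $\kappa\ge\sigma-a$, so the limit claimed in \eqref{eq:profile} is zero. The same two estimates give $\sup P_K=o(\ell)$, and hence $0\le\Psi_k(x,8)\le\Psi_K(x,8)=o(1)$ on $|x|\le1$. This proves \eqref{eq:profile} and completes the proof of Theorem~\ref{thm:speed}.

\end{document}
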